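# The Energy Cost of Distinct Individual Delay Constraints over a Fading Channel

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We determine how much energy beyond water-filling is needed to meet hard per-packet deadlines drawn from an arbitrary distribution. Traffic and fading are i.i.d., and the energy-rate function is Shannon's. Packet sizes are bounded above and away from zero, the channel gain is bounded and has finite inverse mean, and water-filling leaves some slots idle. For every deadline distribution, the optimal offline and online excess energies both equal an explicit overload rate $\Gamma$, within a factor polylogarithmic in $1/\Gamma$. An example shows that their ratio can grow logarithmically. We also give a necessary condition and a sufficient condition for excess energy of order $1/m$. Both compare the truncated mean deadline with Lévy's modulus of continuity, and they have the same leading constant. The sufficient condition is attained by an explicit online scheduler. For Pareto deadlines with scale $d$ and tail exponent $a$, the excess energy is of order $d^{-2}$ for $a>1$, of order $d^{-2a/(2a-1)}$ for $1/2<a<1$, and exponentially small for $a\le1/2$.**

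## I. Introduction

Without delay constraints, the least energy needed to carry a given load over a fading channel is attained by water-filling [4]. Deadlines force the transmitter away from this allocation. Chen, Mitra and Neely [1] studied the case in which every packet must leave within the same number of slots. They characterized the optimal offline schedule, proposed a heuristic online scheduler, and compared the two by simulation. They also noted that the model extends to distinct delay constraints. This raises two questions: how much energy does a given mixture of deadlines cost, and how close can a causal scheduler come to that cost?

For *known arrivals with distinct deadlines*, optimal schedules can be computed instance by instance [5][6][7]. For *causal scheduling*, asymptotically optimal policies for a single packet were found in [8]. For a stream of jobs without fading, the variance-optimal policy that treats each job separately was found in [9], where the centralized optimum is described as unknown.

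For *an average delay constraint* $d$, the excess energy is of order $d^{-2}$ up to logarithmic factors. This is the square-root law of Berry and Gallager [2], extended by Neely [3]. A Brownian analogue with a hard constraint of constant width was analyzed in [10][11]. The law can be beaten if some packets may be dropped [13]. Likewise, with finitely many actions, last-in-first-out service gives short delays to all but a small fraction of the packets [14]. In these two results the scheduler chooses which packets suffer.

For *random deadlines at a server of fixed speed*, Kruk, Lehoczky, Ramanan and Shreve [12] showed that the heavy-traffic loss under earliest-deadline-first (EDF) service depends on the deadline distribution only through its mean. Their deadlines all lie on one time scale.

In this paper deadlines are assigned by the traffic, may be spread over any number of time scales, and must all be met. The mean deadline then no longer determines the energy. Its place is taken by the function

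$$w(T)=E\{B\min(D-1,T)\},\qquad T=1,2,\dots,\tag{1}$$

where $B$ and $D$ are the size and delay constraint of a packet. Under the assumptions of Section II, we prove the following.

- Excess energy $1/m$ requires, even offline, that $w(T)$ lie above $\sigma\sqrt{2T\log(m/T)}$ for $T\le m$, up to an explicit error term. Here $\sigma^2$ is the variance of arrivals minus water-filling service. With the sign of the error reversed, the same condition gives excess energy $O(1/m)$ online (Theorems 1 and 2).
- Let $\Gamma$ be the maximum over $T$ of $1/T$ times the probability that the demand confined to $T$ given consecutive slots exceeds their water-filling service. For every deadline distribution, both optimal excess energies equal $\Gamma$ up to a polylogarithmic factor (Theorem 3).
- This factor cannot be replaced by a constant, because causality alone can cost a logarithmic factor (Theorem 4).

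Several of the tools are familiar: steering the rate by the backlog [2][3], a drift inversely proportional to the distance from a boundary [10], leaky-bucket envelopes [15], the optimality of EDF [12], and the dominant time scale of an overload [16]. The main new step is a controller that enforces the constraints of all time scales together, at total cost $O(1/m)$ and with the sharp leading constant.

Section II gives the model. Sections III and IV treat offline and online scheduling, and Section V combines them. Section VI concludes. The longer proofs are in the appendices.

## II. System Model

Packet $i$ arrives at the start of slot $i$ and has size $B_i$. It must be delivered within its *window*, the slots $i,\dots,i+D_i-1$. Packets may be split arbitrarily and served in any order. The pairs $(B_i,D_i)$ are i.i.d. The deadline $D$ is a finite positive integer, which may depend on $B$ and may have infinite mean.

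The gains $g_t>0$ are i.i.d. and independent of the traffic. Sending $r$ units in a slot with gain $g$ costs

$$f(r,g)=(e^r-1)/g,$$

which is the Shannon function used in [1] after a change of units. Let $\lambda=E\{B\}$. The water-filling rate is $\rho_t=(\log(pg_t))^+$, where $p$ is chosen so that $E\{\rho\}=\lambda$. Its energy per slot is $\Phi=E\{f(\rho,g)\}$. We assume throughout that:

1) $B$ is bounded, and $B\ge b_0>0$;
2) $g$ is bounded, and $E\{1/g\}<\infty$;
3) $q\triangleq P(\rho=0)>0$.

These conditions allow, for example, Nakagami fading of order greater than one, truncated at any maximum gain. They exclude Rayleigh fading. Put $\sigma^2=\operatorname{Var}B+\operatorname{Var}\rho>0$, and fix $b$ such that $B\le b$ and $2\rho\le b$.

An *offline* scheduler knows all packets and gains in advance. An *online* scheduler knows them up to and including the current slot. Both must meet every deadline with probability one. Let $\mathcal E_{\rm off}(M)$ and $\mathcal E_{\rm on}(M)$ be the least expected energies for delivering packets $1,\dots,M$. The *excess energies* are

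$$\Delta_{\rm off}=\liminf_{M\to\infty}\frac{\mathcal E_{\rm off}(M)}M-\Phi,\qquad \Delta_{\rm on}=\limsup_{M\to\infty}\frac{\mathcal E_{\rm on}(M)}M-\Phi .$$

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, **all constants depend only on the marginal laws of $B$ and $g$, and not on the deadlines.** Sending each packet on arrival shows that $\Delta_{\rm off}\le\Delta_{\rm on}\le C$. For a sequence $y_t$ and a set $I$ of slots, we write $y(I)=\sum_{t\in I}y_t$.

## III. Offline Scheduling with Distinct Deadlines

We first bound the energy by the overload of a single interval, and then estimate the probability of an overload.

### *A. The Cost of an Overload*

Let $V(I)$ be the total size of the packets whose windows lie in $I$. For an interval $I$, define

$$Z(I)=B(I)-V(I),\qquad S(I)=V(I)-\rho(I).$$

Thus $Z(I)$ is the traffic that arrives in $I$ and may be postponed beyond it, and $S(I)$ is the *overload* of $I$. A subscript $T$ refers to $I=[1,T]$. With $X_T=\sum_{t\le T}(B_t-\rho_t)$, we have

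$$S_T=X_T-Z_T,\qquad E\{Z_T\}=\sum_{k=1}^TE\{B\mathbf 1_{D>k}\}=w(T)\le\lambda T .$$

*Lemma 1:* Consider a feasible schedule with rates $r_t$, and put $u_t=(r_t-\rho_t)^+$. Its expected energy is at least

$$M\Phi-p\,w(M)+\frac p2\sum_{t\le M}E\{u_t^2\}.\tag{2}$$

Consequently, for every $T$,

$$\Delta_{\rm off}\ge\frac{p}{2T^2}E\{(S_T^+)^2\}.\tag{3}$$

*Proof:* If $\rho>0$, then $f(r,g)-f(\rho,g)=p(e^{r-\rho}-1)$. If $\rho=0$, the same holds with "$\ge$", since $1/g\ge p$. Hence

$$f(r_t,g_t)\ge f(\rho_t,g_t)+p(r_t-\rho_t)+pu_t^2/2 .$$

Summing and using $r([1,M])\ge V_M$ gives (2).

Since $D$ is finite, $w(M)=o(M)$. Every interval $I\subseteq[1,M]$ of length $T$ has $u(I)\ge S(I)^+$, so $\sum_{t\in I}u_t^2\ge(S(I)^+)^2/T$. Adding this over $\lfloor M/T\rfloor$ disjoint intervals gives (3). ■

### *B. A Necessary Condition*

For integers $1\le T\le m$, define

$$\ell=2+\log\frac mT,\qquad \omega=\sigma\sqrt{2T\ell},\qquad \eta=\frac{\log\ell}{\ell}+\Big(\frac\ell T\Big)^{1/4}.\tag{4}$$

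We suppress the arguments $(m,T)$. The curve $\omega$ is Lévy's modulus for a random walk of $m$ steps. The quantity $\eta$ is a relative error, which is small when $\log m\ll T\ll m$. Note that

$$\omega\eta^2\ge c\,(\ell+\sqrt T\ell^{-3/2})\ge c\,(\ell+T^{1/5})\ge c\log m .\tag{5}$$

The variable $Z_T$ is a sum of independent terms in $[0,b]$. For $z\ge0$ and $s>0$, the Chernoff bounds therefore give

$$\left.\begin{array}{ll}P(Z_T\le z),&\text{if }w(T)\ge z+s\\ P(Z_T\ge z),&\text{if }w(T)\le z-s\end{array}\right\}\le\exp\Big(-\frac{s^2}{2b(z+s)}\Big).\tag{6}$$

From now on, $K$ is a fixed, sufficiently large constant.

*Lemma 2:* Let $1\le T\le m$.

1) If $w(T)<(1-K\eta)\omega$, then $P(S_T\ge K\eta\omega/4)\ge\ell T/m$.
2) If $w(T)\ge(1-K\eta)\omega$, then $P(S_T>0)\le2e^{5K\ell\eta}\,T/m$.

*Proof:* See Appendix A. ■

*Theorem 1:* If $\Delta_{\rm off}\le1/m$, then

$$w(T)\ge(1-K\eta)\,\sigma\sqrt{2T\ell}\qquad\text{for all }1\le T\le m .$$

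*Proof:* Suppose the inequality fails at $T$. By (3) and Lemma 2,

$$\Delta_{\rm off}\ge \frac{pK^2\sigma^2(\ell\eta)^2}{16m}.$$

Since $\ell\eta\ge\log2$, this exceeds $1/m$ for large $K$. ■

## IV. Online Scheduling with Distinct Deadlines

The scheduler has two parts. A controller offers a rate $\mu_t$ close to $\rho_t$ without looking at deadlines. An EDF rule then assigns this rate to packets and adds emergency transmissions when needed.

### *A. The Rate Controller*

The curve $\omega$ is approximately the lower envelope of the lines $\sigma^2\theta T/2+\theta^{-1}\log(m\theta^2)$, as $\theta$ varies. Each line can be enforced by a leaky bucket. We run $O(\log^2m)$ buckets and raise the rate when any of them is nearly full. We lower the rate when the largest one is nearly empty, so that good slots are not wasted.

Put $\kappa=10\sigma^2+3$ and $A=4(2\kappa+1)/\sigma^2$. The constants $C_1$, $\epsilon$ (small) and $N_0$ (large) are fixed in Appendix B. Let $m\ge m_0$, where $m_0$ is a large constant.

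There is one bucket for each integer $j\ge0$ with $\theta_j\triangleq e^{\sqrt j}/\sqrt m\le\epsilon$. Bucket $0$ has leak rate $\delta_0=0$. For $j\ge1$, set

$$\delta_j=\sigma^2\theta_j/2+C_1\theta_j^2,\qquad N_j=2e^A(1+j)^2e^{2\sqrt j}.$$

For every bucket, define

$$G_j(y)=\theta_jy-A\log\Big(1+\frac{\theta_jy}A\Big),\qquad h_j(y)=\frac{\theta_j}{N_je^{-G_j(y)}-1},\qquad k_j(y)=h_j(y)-h_j(0).$$

The depth $H_j$ of the bucket is the point at which the increasing function $h_j$ reaches $\epsilon$. The levels $Y^j$ start at zero. In slot $t$, the controller does the following.

1) Compute $U=\sum_jk_j(Y^j)$, $\bar U=\min(U,\epsilon)$ and $F=1/(Y^0+1/\epsilon)$.
2) Set $v_t=\kappa(\bar U-F)$, and offer the rate $\mu_t=(1+v_t/\lambda)\rho_t$.
3) With $\xi_t=B_t-\mu_t$, replace each $Y^j$ by the point of $[0,H_j]$ nearest to $Y^j+\xi_t-\delta_j$.

We take $\kappa\epsilon\le\min(1,\lambda)$, so that $0\le\mu_t\le b$. Let $o_t$ be the total amount cut off in step 3 at the tops of all buckets and at the bottom of bucket $0$.

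*Lemma 3:* There is a constant $C_2$, independent of $K$, for which the following hold.

1) $\limsup_MM^{-1}\sum_{t\le M}E\{v_t^2+o_t\}\le C/m$.
2) For every interval $I$, we have $\xi(I)\le(1+C_2\eta)\omega+o(I)$, where $\eta$ and $\omega$ are evaluated at $T=\min(|I|,m)$.
3) $-\xi([1,M])\le o([1,M])$.

*Proof:* See Appendix B. ■

### *B. Meeting the Deadlines*

A packet whose window extends past slot $M$ is sent separately, on arrival. All other packets join a queue. In slot $t$:

1) Send $\mu_t$ units in EDF order, or the whole queue if it is smaller.
2) Let $Q(n)$ be the remaining backlog due by the end of slot $n$. Send, again in EDF order, the further amount
$$x_t=\max_{t\le n\le M}\,[Q(n)-b(n-t)].$$

Step 2 sends only what the future offered rates could not possibly carry.

*Lemma 4:* All deadlines are met, $0\le x_t\le2b$, and

$$\sum_{t\le M}x_t\le\max_{J\subseteq[1,M]}[V(J)-\mu(J)].\tag{7}$$

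*Proof:* After step 2, $Q(n)\le b(n-t)$ for all $n\ge t$. Taking $n=t$ shows that deadlines are met. At most $b$ units arrive in the next slot, so $x_{t+1}\le2b$.

For a backlog profile $Q$, define

$$\Psi_t(Q)=\max\{Q(n)+V(J)-\mu(J):\ t\le n\le M,\ (t,n]\subseteq J\subseteq(t,M]\}.$$

Then $\Psi_0(0)$ is the right side of (7), and $\Psi_M\ge0$. Let $Q$ be the profile after slot $t-1$. The profiles after steps 1 and 2 of slot $t$ are

$$Q'(n)=\big(Q(n)+B_t\mathbf 1_{t+D_t-1\le n}-\mu_t\big)^+,\qquad Q''(n)=(Q'(n)-x_t)^+ .$$

Let $(n,J)$ attain $\Psi_t(Q')$. In $\Psi_{t-1}(Q)$, use the pair $(t-1,J)$ if $Q'(n)=0$, and $(n,J\cup\{t\})$ otherwise. This gives $\Psi_t(Q')\le\Psi_{t-1}(Q)$.

Next let $(n,J)$ attain $\Psi_t(Q'')$, and let $n^*$ attain the maximum defining $x_t$. In $\Psi_t(Q')$, use $(n,J)$ if $Q''(n)>0$, and $(n^*,J\cup(t,n^*])$ otherwise. In the second case $\mu(J)$ grows by at most $b(n^*-t)=Q'(n^*)-x_t$. In both cases $\Psi_t(Q'')+x_t\le\Psi_t(Q')$. Summing over $t$ proves (7). ■

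### *C. A Sufficient Condition*

*Lemma 5:* Let $m\ge m_0$ and $1\le T_0\le m$. Suppose that $w(T)\ge(1+K\eta)\omega$ for $T_0\le T\le m$. Then the excess energy of the above scheduler is at most

$$\frac Cm+C\limsup_{M\to\infty}\frac1M\sum_{|I|<T_0}E\{(V(I)-\mu(I))^+\},\tag{8}$$

where the sum is over intervals $I\subseteq[1,M]$.

*Proof:* All rates are at most $4b$. The packets sent separately therefore add at most $CE\{1/g\}\sum_{k\le M}P(D>k)=o(M)$ to the expected energy. The remaining energy in slot $t$ is at most

$$f(\mu_t+x_t,g_t)\le f(\rho_t,g_t)+p(\mu_t-\rho_t)+Cv_t^2+Cx_t/g_t .$$

Here we used that $\mu_t=0$ whenever $\rho_t=0$.

The scheduler sees the gains only through the rates $\rho_t$, and $E\{1/g_t\mid\rho_t\}\le\max(p,E\{1/g\}/q)$. Hence $E\{x_t/g_t\}\le CE\{x_t\}$. Also, $E\{\mu_t-\rho_t\}=-E\{\xi_t\}$. By parts 1 and 3 of Lemma 3, the excess energy is at most

$$C/m+C\limsup_MM^{-1}\textstyle\sum_{t\le M}E\{x_t\}.$$

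The quantity $V(J)-\mu(J)$ in (7) is additive over the maximal intervals of $J$. Those shorter than $T_0$ are covered by the second term of (8). For any other interval $I$, let $I'$ consist of its last $T=\min(|I|,m)$ slots. Since $Z(I)\ge Z(I')$, part 2 of Lemma 3 gives

$$V(I)-\mu(I)=\xi(I)-Z(I)\le o(I)+\big((1+C_2\eta)\omega-Z(I')\big)^+ .$$

The terms $o(I)$ contribute at most $C/m$ per slot.

For the last term, $\omega\le w(T)\le\lambda T$ shows that $\eta$ is bounded by a constant independent of $K$. Apply (6) with $z=(1+C_2\eta)\omega$ and $s=(K-C_2)\eta\omega$. The exponent has magnitude at least $cK\eta^2\omega$, which is at least $3\log m$ by (5). Since $z\le\lambda m$, the term has mean at most $\lambda m^{-2}$. There are at most $Mm$ possible intervals $I'$, so together they contribute at most $\lambda/m$ per slot. ■

*Theorem 2:* Let $m\ge m_0$, and suppose that $D\ge d$ almost surely for an integer $1\le d\le m$. If

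$$w(T)\ge(1+K\eta)\,\sigma\sqrt{2T\ell}\qquad\text{for all }d\le T\le m,$$

then the above scheduler meets every deadline with excess energy at most $C/m$. In particular, $\Delta_{\rm on}\le C/m$.

*Proof:* Apply Lemma 5 with $T_0=d$. Shorter intervals have $V(I)=0$. ■

*Remarks*: The scheduler does not use the deadline distribution. For a given $m$, one scheduler therefore serves all the distributions covered by Theorem 2. By Theorem 1, knowledge of the entire future does not lower the leading constant $\sigma\sqrt2$.

## V. The Energy-Deadline Tradeoff

### *A. Arbitrary Deadline Distributions*

We now drop all conditions on the deadlines. Define the *overload rate*

$$\Gamma=\max_{T\ge1}\frac{P(S_T>0)}{T},\qquad L=2+\log\frac1\Gamma .$$

It is positive because $q>0$, and its definition involves no scheduling decisions.

*Theorem 3:* For every joint law of $(B,D)$ with the given law of $B$,

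$$\Gamma L^{-C}\le\Delta_{\rm off}\le\Delta_{\rm on}\le\Gamma L^{C}.$$

When $\Gamma$ is below a constant, the upper bound is achieved by the scheduler of Section IV with a suitable $m$.

*Proof:* See Appendix C. ■

Thus causality costs at most a polylogarithmic factor in excess energy. It can in fact cost a logarithmic factor.

*Theorem 4:* Let $B=1$, and let $g$ equal $1$ or $e^2$ with equal probability. For every sufficiently large $d$, there is a two-point deadline distribution for which

$$c\,8^{-d}/d^2\le\Delta_{\rm off}\le C\,8^{-d}/d,\qquad\Delta_{\rm on}\ge c\,8^{-d}.$$

In particular, $\Delta_{\rm on}/\Delta_{\rm off}\ge c\log(1/\Delta_{\rm off})$. The bounds hold whether lower or upper limits in $M$ are used.

*Proof:* See Appendix D. ■

### *B. The Exact Exponent*

*Corollary 1:* Fix the laws of $B$ and $g$. Consider deadline distributions indexed by $d\to\infty$, with $D\ge d$, and let

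$$\Xi=\min_{T\ge d}\Big[\log T+\frac{w(T)^2}{2\sigma^2T}\Big].$$

If $\Xi=o(d)$, then $\log(1/\Delta_{\rm off})$ and $\log(1/\Delta_{\rm on})$ are both $(1+o(1))\,\Xi$.

*Proof:* Since $w(T)\ge\lambda(d-1)$ for $T\ge d$, we have $\Xi\ge2\log d-C$. For $d\le T\le m\le e^{2\Xi}$, the error $\eta$ is bounded and $\ell\eta=o(\Xi)$, uniformly.

Fix $0<\zeta<1/2$. For $m=\lfloor e^{(1-\zeta)\Xi}\rfloor$, which eventually exceeds $d$, we have $w(T)^2/(2\sigma^2T)\ge\ell-2+\zeta\Xi$ on $[d,m]$. Theorem 2 then gives $\Delta_{\rm on}\le C/m$.

For $m=\lceil e^{(1+\zeta)\Xi}\rceil$, the minimizing $T$ is at most $m$ and has $w(T)^2/(2\sigma^2T)\le\ell-\zeta\Xi$. Theorem 1 then gives $\Delta_{\rm off}>1/m$. ■

As an example, let $D$ be independent of $B$. Let it equal $d$, except that with probability $\alpha=\alpha(d)\to0$ it equals some $d'\ge e^d$. Then, both offline and online,

$$\log(1/\Delta)\sim2\log d+2\lambda^2\alpha d/\sigma^2 .\tag{9}$$

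Indeed, $w(T)=\lambda((1-\alpha)(d-1)+\alpha T)$ for $d\le T<d'$. Taking $T=\lceil\min(d/\alpha,d^2)\rceil$ gives the upper bound on $\Xi$. For the lower bound, the minimizer satisfies $cd^2/\Xi\le T<d'$, and there $w(T)^2/T\ge4\lambda^2\alpha(1-\alpha)(d-1)$.

By (9), a fraction of order $(\log d)/d$ of very tolerant traffic already changes the exponent of the square-root law.

### *C. Heavy-Tailed Deadlines*

*Corollary 2:* Let $D\ge d$ be independent of $B$, with $P(D\ge t)=(d/t)^a$ for integers $t\ge d$. As $d\to\infty$, both $\Delta_{\rm off}$ and $\Delta_{\rm on}$ have the following orders. The constants may depend on $a$.

| Tail exponent | Excess energy |
|---|---|
| $a>1$ (and also $D\equiv d$) | $\Theta(d^{-2})$ |
| $a=1$ | $\Theta((d\log d)^{-2})$ |
| $1/2<a<1$ | $\Theta(d^{-2a/(2a-1)})$ |
| $0<a\le1/2$ | $e^{-\Theta(d)}$ |

*Proof:* For a large constant $C_3$, the inequality $w(T)^2\ge C_3T\ell$ implies the inequality of Theorem 2, because together with $w(T)\le\lambda T$ it forces $\eta\le2$. For $T\ge d$, the order of $w(T)$ is $d$ in the first row, $d(1+\log(T/d))$ in the second, and $d^aT^{1-a}$ in the last two.

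In the first three rows, let $n$ be the reciprocal of the claimed order, rounded to an integer. Then $w(n)^2\le Cn$, and

$$w(T)^2/T\ge c\,(n/T)^\beta\qquad(d\le T\le n),$$

with $\beta=1$, $1/2$ and $2a-1$, respectively. So Theorem 2 applies with $m$ a small constant multiple of $n$. If instead $m$ is a large constant multiple of $n$, the condition of Theorem 1 fails at $T=n$.

In the last row, $w(T)^2/T\ge cd$ for all $T\ge d$. So Theorem 2 applies with $m=\lfloor e^{c'd}\rfloor$ for a small $c'>0$. Conversely, with probability at least $cq^{2d}$ we have $D_1\le2d$ and $\rho_1=\dots=\rho_{2d}=0$. Then $S_{2d}\ge b_0$, and (3) gives the lower bound. ■

*Remarks*: The transition at $a=1/2$ occurs where the postponable traffic, of order $T^{1-a}$, keeps pace with fluctuations of order $\sqrt T$. The same comparison underlies the Imry–Ma argument in statistical physics [17].

## VI. Conclusions

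In the model of Section II, the energy cost of any deadline distribution equals its overload rate up to a polylogarithmic factor, both offline and online. The conditions for a given energy budget are governed by Lévy's modulus, and the online bounds are achieved by water-filling with a leaky-bucket correction and EDF service. The worst-case cost of causality lies between a logarithmic and a polylogarithmic factor, and we have not determined its exact order. Correlated inputs and channels with $E\{1/g\}=\infty$ are not covered.

## Appendix A: Proof of Lemma 2

We use the Berry–Esseen and Bernstein inequalities [18].

*Part 1.* The hypothesis forces $K\eta<1$. Hence $\ell$ is large and $\ell/T$ is small when $K$ is large. Put

$$\gamma=K\eta/8,\qquad\theta=(1-\gamma)\sqrt{2\ell/(\sigma^2T)} .$$

Then $\theta\le C\eta^2\le C\gamma/K^2$.

Let $\Lambda(\theta)=\log E\{e^{\theta(B-\rho)}\}$. We have $\Lambda'=\sigma^2\theta(1+O(\theta))$ and $\theta\Lambda'-\Lambda=\frac12\sigma^2\theta^2(1+O(\theta))$. Therefore

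$$T\Lambda'\ge(1-2\gamma)\omega,\qquad T(\theta\Lambda'-\Lambda)\le(1-\gamma)\ell\le\ell-\tfrac K8\log\ell .$$

Tilt the law by the density $e^{\theta X_T-T\Lambda}$. The summands of $X_T$ remain i.i.d. and bounded, with variance in $[\sigma^2/2,2\sigma^2]$. By the Berry–Esseen inequality, the event $0\le X_T-T\Lambda'\le1/\theta$ has tilted probability at least

$$\frac{c}{\theta\sqrt T}-\frac C{\sqrt T}\ge\frac{c'}{\sqrt\ell}.$$

Undoing the tilt, and using $e^{-\ell}=e^{-2}T/m$, we obtain

$$P\big(X_T\ge(1-2\gamma)\omega\big)\ge c\,\ell^{K/8-1/2}e^{-\ell}\ge2\ell T/m .$$

By (5), and (6) with $s=4\gamma\omega$, we have $P(Z_T\ge(1-4\gamma)\omega)\le1/m$. Hence $S_T\ge2\gamma\omega$ with probability at least $\ell T/m$.

*Part 2.* If $2K\eta\ge1$, the claimed bound exceeds one. Otherwise, put $z=(1-2K\eta)\omega$. By (5), and (6) with $s=K\eta\omega$, we have $P(Z_T\le z)\le1/m$. Since $z/T\le C\eta^2$, Bernstein's inequality gives

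$$P(X_T>z)\le\exp\Big(-\frac{z^2}{2\sigma^2T+2bz/3}\Big)\le e^{-\ell(1-5K\eta)} .$$

Adding the two bounds proves the claim. ■

## Appendix B: Proof of Lemma 3

Set $C_0=2+2\sigma^2+3\sigma^2/\lambda$ and $C_1=4b\sigma^2+C_0$. We take $\epsilon$ small enough, in terms of $b$, $\lambda$ and $\sigma$, for the estimates below. In particular, $\delta_j\le\sigma^2\theta_j\le\min(1,b)$, $8b\epsilon\le1$ and $C_0\kappa\epsilon\le1$.

*Step 1: the depths.* For any $N_0\ge2e^A$ and large $m$, every bucket has $h_j(0)\le2\theta_j/N_j\le m^{-1/2}\le\epsilon/2$. The equation $h_j(H_j)=\epsilon$ gives

$$\log(N_j/2)\le G_j(H_j)\le\log N_j .$$

It follows that $\theta_jH_j\ge\log(N_j/2)$, and that

$$\theta_jH_j\le2\sqrt j+C\log(2+j)\qquad(j\ge1).\tag{10}$$

So $H_j\le C\sqrt m$ for $j\ge1$, with $C$ independent of $N_0$. Fix $N_0$ so large that $H_0\ge H_j$ for all $j$. Then $H_0$ is of order $\sqrt m$.

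Bucket $0$ has the greatest depth and no leak. By induction on $t$,

$$Y^j\le Y^0\quad\text{at all times.}\tag{11}$$

*Step 2: the drift of one bucket.* Condition on the past. Fix $j$, drop it from the notation, and let $y$ be the current level. The increment $s=\xi_t-\delta$ satisfies

$$|s|\le2b,\qquad E\{s\}=-v-\delta,\qquad E\{s^2\}\le\sigma^2+C_0(|v|+\theta)\le2\sigma^2 .$$

Let $\phi$ be a primitive of $k$ on $[0,H]$, extended linearly to a $C^1$ function on the real line.

On $[0,H]$ we have $0\le G'\le\theta$, $0\le G''\le\theta^2$, and

$$h'=G'\,(h+h^2/\theta)\le G'h+h^2 .$$

In particular, $(\log h)'\le\theta+h\le2\epsilon$. For $z\in[0,H]$ with $|z-y|\le2b$, this gives first $h(z)\le2h(y)$, and then $h(z)\le h(y)[1+4b(\theta+2h(y))]$. Thus, almost everywhere within distance $2b$ of $y$,

$$\phi''\le(G'+8b\theta^2)h+5h^2 .$$

Here and below, $G'$, $h$ and $k$ are evaluated at $y$. Taylor's formula gives

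$$E\{\phi(y+s)\}-\phi(y)\le-(v+\delta)k+\big(\tfrac{\sigma^2}2G'+C_1\theta^2+C_0|v|\theta\big)h+5\sigma^2h^2 .$$

Substitute $h=k+h(0)$, and use $h^2\le2k^2+2h(0)^2$. The terms containing $h(0)$ total at most $C\theta^2/N$. Moreover, $k\le\bar U$ and $C_0|v|\theta\le\bar U+F$. We obtain

$$E\{\phi(y+s)\}-\phi(y)\le\Big[-v-\tfrac{\sigma^2}2(\theta-G')+F+(10\sigma^2+2)\bar U\Big]k+\frac{C\theta^2}N .\tag{12}$$

For $j\ge1$, this follows from the definition of $\delta_j$, with a term $\bar Uk$ to spare. For $j=0$, the missing leak adds at most $\sigma^2\theta_0k\le\bar Uk+C/m$, so (12) holds as well.

*Step 3: the conflict between the two corrections.* The term $F$ lowers the rate and so fills all buckets. We show that the logarithmic part of $G$ pays for this:

$$(2\kappa+1)Fk\le\tfrac{\sigma^2}2(\theta-G')k+C\theta^2/N .\tag{13}$$

By (11), $Fy\le1$. If $y\ge A/\theta$, then

$$\theta-G'=\frac{\theta}{1+\theta y/A}\ge\frac A{2y},$$

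and (13) follows from the choice of $A$.

If $y<A/\theta$, then on $[0,y]$ we have $G\le A$. Hence $h\le2e^A\theta/N\le\theta$ and $h'\le4e^A\theta^2/N$ there. This gives $k\le4e^A\theta^2y/N$, so $Fk\le C\theta^2/N$. This proves (13).

Insert (13) into (12) and sum over the buckets. Since $\sum_j\theta_j^2/N_j\le C/m$, the total drift of the functions $\phi_j$, before truncation, is at most

$$-vU-2\kappa FU+(10\sigma^2+2)\bar UU+C/m .\tag{14}$$

*Step 4: proof of part 1.* Let $\psi(y)=-\log(y+1/\epsilon)$ for $y\ge0$, extended linearly to a $C^1$ function. We have $\psi'(Y^0)=-F$, and $\psi''\le4F^2$ within distance $b$ of $Y^0$. So the drift of $\psi(Y^0)$ before truncation is at most $vF+4\sigma^2F^2$.

Put $W=\bar UU+F^2$. Then

$$-v(U-F)=-\kappa(\bar U-F)(U-F)\le-\kappa W+2\kappa FU .$$

Consider the potential $\psi(Y^0)+\sum_j\phi_j(Y^j)$. By (14) and $\kappa=10\sigma^2+3$, its drift before truncation is at most $-W+C/m$.

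Truncation changes the potential as follows, per unit cut off.

- At the top of bucket $j$, it lowers $\phi_j$ by $k_j(H_j)\ge\epsilon/2$.
- At the top of bucket $0$, it also raises $\psi$, by at most $1/H_0\le\epsilon/4$.
- At the bottom of a bucket, it leaves $\phi_j$ unchanged. For bucket $0$, it lowers $\psi$ by $\epsilon$.

The full drift is therefore at most $-W-(\epsilon/4)E\{o_t\}+C/m$. For fixed $m$ the potential is bounded, and $v_t^2\le\kappa^2W$. Taking expectations and summing over $t$ proves part 1.

*Step 5: proof of parts 2 and 3.* Bucket $0$ starts at zero and ends at a nonnegative level, which gives part 3. Summing the recursion of bucket $j$ over $I$ gives

$$\xi(I)\le\delta_j|I|+H_j+o(I).\tag{15}$$

Let $\ell_0$ be a large constant, and put $\theta^*=\sqrt{2\ell/(\sigma^2T)}$. There are three cases.

If $\ell\le\ell_0$, which includes the case $|I|\ge m$, then $\eta\omega\ge c\sqrt m$. Use (15) with $j=0$.

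If $\ell>\ell_0$ and $\theta^*>\epsilon$, then $|I|=T\le C\ell$. Hence $\xi(I)\le bT\le C\eta\omega$.

Otherwise $|I|=T$, and we take $j=\lfloor\log^2(\sqrt m\,\theta^*)\rfloor$. Since $2\log(\sqrt m\,\theta^*)=\ell+O(\log\ell)$, we have $j\ge1$ and $\theta_j\le\theta^*\le(1+C/\ell)\theta_j$. By (10),

$$\delta_jT+H_j\le\frac{\sigma^2\theta^*T}2+C_1\theta^{*2}T+\frac{\ell+C\log\ell}{\theta^*}.$$

Now $\sigma^2\theta^*T/2=\ell/\theta^*=\omega/2$, and $\theta^*\le\sqrt{\theta^*}\le C\eta$. So the right side is at most $(1+C\eta)\omega$. ■

## Appendix C: Proof of Theorem 3

Short intervals need a substitute for the normal approximation.

*Lemma 6:* With $\tau=b_0/(4T)$,

$$P(S_T\ge\tau)\ge\frac qT\,P(V_T>0,\ S_T>-\tau).$$

*Proof:* On the event on the right, $S_T+\max_{i\le T}\rho_i\ge\tau$. Indeed, if $\rho([1,T])\le b_0/2$, then $S_T\ge b_0/2$. Otherwise $\max_i\rho_i\ge2\tau$.

Hence, for some $i$, the event $\{S_T+\rho_i\ge\tau\}$ has at least $1/T$ times the probability of the event on the right. It is independent of $\rho_i$. Intersecting it with $\{\rho_i=0\}$ proves the lemma. ■

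Since $L\ge2$, constant factors can be absorbed into powers of $L$.

*Lower bound.* Let $T$ attain $\Gamma$, so that $T\le1/\Gamma$. By (3) and Lemma 6, $\Delta_{\rm off}\ge c\,\Gamma/T^4$. This suffices if $T\le L^5$, or if $L$ is bounded by a constant.

Otherwise, take $m=\lceil L^{5K+1}/\Gamma\rceil$. Then $\ell\le2L$, and

$$\ell\eta=\log\ell+\ell^{5/4}T^{-1/4}\le\log L+C .$$

If $\Delta_{\rm off}\le1/m$, then Theorem 1 and part 2 of Lemma 2 give $\Gamma\le CL^{5K}/m\le C\Gamma/L$. This is false for large $L$, so $\Delta_{\rm off}>1/m$.

*Upper bound.* Since $\Delta_{\rm on}\le C$, we may assume that $L$ is large. Let $m_1=\lfloor1/\Gamma\rfloor$, and mark the quantities (4) for $m_1$ with a subscript $1$. Part 1 of Lemma 2 implies

$$w(T)\ge(1-K\eta_1)\omega_1\qquad(T\le m_1),$$

since otherwise $P(S_T>0)/T\ge2/m_1>\Gamma$.

Put $K'=8K+4K^2$, $m=\lfloor m_1L^{-K'}\rfloor$ and $T_0=\lceil L^5\rceil\le m$. For $T_0\le T\le m$, we have $\ell_1\ge\ell+K'\log L$ and $\eta\le2$. Both $\ell\eta$ and $\ell_1\eta_1$ are at most $2\log L$. Therefore

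$$\frac{w(T)^2}{2\sigma^2T}\ge\ell_1-2K\ell_1\eta_1\ge\ell+4(K+K^2)\log L\ge(1+K\eta)^2\ell .$$

So Lemma 5 applies, and it remains to bound the sum in (8).

Let $|I|=T<T_0$. The quantity

$$V(I)-\mu(I)=S(I)-\sum_{t\in I}v_t\rho_t/\lambda$$

is at most $bT$. It can be positive only if $V(I)>0$ and $S(I)>-\tau$, or if $\sum_{t\in I}|v_t|\rho_t/\lambda\ge\tau$.

By Lemma 6, the first event has probability at most $T^2\Gamma/q$. By the Markov and Cauchy–Schwarz inequalities, the second has probability at most $CT^3\sum_{t\in I}E\{v_t^2\}$. Summing over $I$ and using part 1 of Lemma 3, we get

$$\Delta_{\rm on}\le C\,(T_0^4\,\Gamma+T_0^6/m)\le\Gamma L^C .\qquad■$$

## Appendix D: Proof of Theorem 4

Here $\lambda=p=1$, and $\rho$ equals $0$ or $2$ with equal probability. With probability $\alpha=4^{-d}$, a packet is *urgent* and has $D=d$. Otherwise it has $D=2n$, where $n>d$ is chosen below. Since $P(S_d\ge1)\ge8^{-d}$, the lower bound on $\Delta_{\rm off}$ follows from (3).

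*Online lower bound.* Let $E_{i,k}$ be the event that packet $i$ is urgent and $\rho_i=\dots=\rho_{i+k-1}=0$. Its probability is $\alpha2^{-k}$. On $E_{i,d}$, feasibility forces $\sum_{k=1}^du_{i+k-1}\ge1$.

For an online scheduler, $u_{i+k-1}\mathbf 1_{E_{i,k}}$ is independent of the later gains. Hence

$$8^{-d}\le\sum_{k=1}^d2^{k-d}E\{u_{i+k-1}\mathbf 1_{E_{i,k}}\}\le8^{-d/2}\sum_{k=1}^d2^{(k-d)/2}\sqrt{E\{u_{i+k-1}^2\}} .$$

Sum over $i\le M-d+1$ and apply the Cauchy–Schwarz inequality. For large $M$, this gives $\sum_{t\le M}E\{u_t^2\}\ge cM8^{-d}$. The claim follows from (2).

*Offline upper bound.* Extend the inputs to stationary two-sided sequences. Call an urgent packet *isolated* if its window meets no other urgent window. Define an extra rate $y_t$ as follows.

- If a non-isolated urgent packet arrives in slot $t$, then $y_t=1$.
- If $t$ lies in the window of an isolated urgent packet, and $\rho$ vanishes throughout that window, then $y_t=1/d$.
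- Otherwise, $y_t=0$.

Then

$$\bar y\triangleq E\{y_t\}\le2d\alpha^2+8^{-d},\qquad E\{y_t^2\}\le2d\alpha^2+8^{-d}/d\le C8^{-d}/d .$$

Offer the rate $\mu_t=(1-\bar y)\rho_t+y_t$, which has mean $1$. The extra rate carries the urgent packets in the first two cases. Every other urgent packet is isolated and fits into the first slot of its window with $\rho_t=2$, since $\bar y\le1/2$.

The unused offered rate is bounded, stationary and ergodic, with mean $1-\alpha$. Divide time into blocks of $n$ slots. Send the non-urgent packets of each block in the next block, using the unused rate and spreading any shortfall evenly. By the ergodic theorem, the expected shortfall per block is $o(n)$. All rates are bounded, so the shortfall costs at most $8^{-d}/d$ per slot once $n$ is large enough.

Finally, in both channel states $f(\mu_t,g_t)-f(\rho_t,g_t)=e^{\mu_t-\rho_t}-1$. The difference $\mu_t-\rho_t$ is bounded and has mean zero. The mean of this expression is therefore at most $CE\{(\mu_t-\rho_t)^2\}\le C8^{-d}/d$. ■
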